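# BEYOND ROBUST G-MUSIC: THE VALUE OF KNOWING THE TEXTURE LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The robust G-MUSIC method of [1] comes in two versions, one that uses the law $\nu$ of the noise texture and one that does not. Whether this knowledge helps was left open. The question is studied here for direction-of-arrival estimation with a uniform linear array whose size is proportional to the number $n$ of snapshots. Signals are Gaussian, the speckle is uniform on a sphere, and textures are bounded away from zero and infinity. For detectable sources with distinct fixed angles and powers, both versions have asymptotically the same error, of order $n^{-3/2}$. With three or more sources, no estimator has a better order. With one source, ignorance of $\nu$ can cost a power of $n$. If $\nu$ has $K\le n/\log^6n$ well-spaced atoms of comparable masses, the minimax error is of order $n^{-2}$ when $\nu$ is known and $\sqrt K\,n^{-2}$ when it is not. For Ahlfors regular laws of dimension $d\in(0,1)$, the two optimal exponents are $\frac32+\frac{1-d}{2+2d}$ and $\frac32+\frac{(1-d)^2}{2+2d}$, and this gap persists for laws that do not depend on $n$.

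***Index Terms—*** MUSIC, elliptical distribution, minimax lower bound, nonregular estimation, adaptation.

## I. INTRODUCTION

Subspace methods for direction-of-arrival (DoA) estimation, starting with MUSIC [3], have been adapted in several steps to arrays whose size $N$ is comparable to the number $n$ of snapshots. The G-MUSIC correction comes from [4]. For finitely many sources in unitarily invariant noise, the angle error was shown in [5] to be of order $n^{-3/2}$. Couillet and Kammoun [1], with full proofs in [2], then treated noise vectors $\sqrt{\tau_i}w_i$, where $w_i$ is uniform on a sphere and the texture $\tau_i$ has law $\nu$. They gave one estimator for known $\nu$ and another for unknown $\nu$, and left undecided whether knowing $\nu$ improves the estimates.

Known and unknown radial laws have been compared through Cramér–Rao bounds [6], [7]. These concern regular models, in which only constants are at stake. Faster rates were found in [8] for K-distributed noise, where they arise from textures close to zero. We exclude such textures and use a different effect. When a single source is projected out at the correct angle, the remaining energy of snapshot $i$ cannot exceed $N\tau_i$. At a wrong angle it can. Each gap in the support of $\nu$ therefore creates an edge against which a candidate angle can be tested. An estimator that knows $\nu$ knows where the edges are, while any other must locate each of them.

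For one Gaussian source, a uniform linear array with $N\asymp n$, and textures in a fixed compact subset of $(0,\infty)$, we obtain the following minimax errors.

| Texture law | $\nu$ known | $\nu$ unknown |
|---|---|---|
| $K\le n/\log^6n$ well-spaced atoms of comparable masses (up to constants) | $n^{-2}$ | $\sqrt K\,n^{-2}$ |
| Ahlfors regular of dimension $d\in(0,1)$ (up to logarithms) | $n^{-\frac32-\frac{1-d}{2+2d}}$ | $n^{-\frac32-\frac{(1-d)^2}{2+2d}}$ |

A single estimator attains both entries of the last column. We also find the largest possible improvement over the order $n^{-3/2}$ of robust G-MUSIC in this setting. It is a factor $\sqrt n$ for one source, $\sqrt{\log n}$ for two sources at distinct fixed angles, and a constant for three or more. The faster rates rely on the exact norm of $w_i$ assumed in [1]. They are not claimed for Gaussian speckle, which smooths the edges.

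Fast rates caused by singularities of a density are classical [9], and our estimators are related to those of nonregular regression [10]. The closest result we know on the cost of an unknown irregular density is that of Compton and Valiant [11], who show in scalar location problems that two-point testing rates cannot always be attained adaptively. The main step here is a bound on the Fisher information of the whole sample after averaging over a random texture law. It uses the symmetry argument of adaptive estimation [12]. The use of one prior for all sample sizes is in the spirit of [13].

Section II sets up the model, and Section III contains the results and their proofs.

## II. MODEL

As in [1], we observe

$$y_i=\sum_{l=1}^L\sqrt{p_l}\,a(\theta_l)s_{li}+\sqrt{\tau_i}\,w_i,\qquad i\in\{1,\dots,n\},\tag{1}$$

with $N/n\to c\in(0,1)$ and all variables independent. The $s_{li}$ are standard circular Gaussian, the powers $p_l>0$ are fixed, and $w_i$ is uniform on the sphere of radius $\sqrt N$ in $\mathbb C^N$. The law $\nu$ of $\tau_i$ belongs to the set $\mathcal P$ of laws of mean one on a fixed interval $[t_-,t_+]$, where $0<t_-\le\frac12$ and $\frac32\le t_+<\infty$. The steering vector is

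$$[a(\theta)]_k=N^{-1/2}\exp\big(\imath(k-\tfrac{N+1}2)\theta\big).$$

The angle of interest $\theta=\theta_1$ ranges over a fixed compact interval $\Theta\subset(0,2\pi)$. The other angles are fixed, distinct, and lie in $(0,2\pi)\setminus\Theta$. We put $b(x)=a(\theta+x/N)$ and denote derivatives in $x$ by dots. All derivatives of $b$ have norm at most one, $\dot b^*b=0$, and $\|\dot b\|^2\to1/12$.

Fix a constant $\Lambda\ge8$, large enough in terms of $d$ in the second case below. We consider two subsets of $\mathcal P$.

- $\mathcal D_K$, for $1\le K\le n/\log^6n$, consists of the laws with $K$ atoms, of masses between $1/(\Lambda K)$ and $\Lambda/K$, at mutual distances at least $1/(\Lambda K)$.
- $\mathcal R_d$, for $0<d<1$, consists of the Ahlfors regular laws: $\Lambda^{-1}r^d\le\nu([t-r,t+r])\le\Lambda r^d$ for all $t\in\operatorname{supp}\nu$ and $0<r\le1$.

Throughout, $n$ is large. The constant $C$ and those implied by $\lesssim$ and $\asymp$ depend only on the fixed parameters. We write $|\mu|$ for the mass of a measure and TV for total variation distance.

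An estimator is *informed* if it may depend on $\nu$, and *blind* otherwise. A rate $r_n$ *cannot be beaten* if, for $\theta$ uniform on $\Theta$, every estimator of the given type satisfies $\mathbb P(|\hat\theta-\theta|\le\delta_n)\to0$ whenever $\delta_n=o(r_n)$. All lower bounds allow the powers to be known.

We now record the law of one snapshot for $L=1$ and $p=p_1$. Define

$$Q(\theta')=|a(\theta')^*y|^2,\qquad R(\theta')=\|y\|^2-Q(\theta').$$

Write $Q,R$ for their values at the true angle, and put $\Delta=\dot R=-\dot Q$. Let $\rho=N\tau$, with law $\mu$, and let $U=\tau|a(\theta)^*w|^2$. Then $R=\rho-U$, and $U/\rho$ is $\mathrm{Beta}(1,N-1)$ given $\rho$. Given $\rho$ and $U=u$, the variable $Q$ has the noncentral chi-square density

$$g(q,u)=\frac1p\,e^{-(q+u)/p}\sum_{j\ge0}\frac{(qu/p^2)^j}{j!^2}.$$

In particular, $U$ and $Q$ have exponential tails uniformly in $\rho$. The density of $(R,Q)$ is

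$$f_\mu(r,q)=(N-1)r^{N-2}\varphi_\mu(r,q),\qquad \varphi_\mu(r,q)=\int_{\rho>r}\rho^{1-N}g(q,\rho-r)\,\mu(d\rho),$$

and the density of $y$ is a constant multiple of $\varphi_\mu(R,Q)$. The series $\sum_j z^j/j!^2$ is at least one and dominates its derivative on $z\ge0$. Hence, for every finite measure $\mu$ on $[Nt_-,Nt_++1]$,

$$|\partial_q\log g|\lesssim1+u,\qquad|\partial_u\log g|\lesssim1+q,\qquad f_\mu(r,q)\gtrsim g(q,0)\,\mu((r,r+1]).\tag{2}$$

The component of $y$ orthogonal to $a(\theta)$ has a uniform direction. Thus, given $(\rho,U,Q)$,

$$\Delta\overset{\rm law}=2\|\dot b\|\sqrt{QR}\,\operatorname{Re}e_1,\tag{3}$$

with $e$ uniform on the unit sphere of $\mathbb C^{N-1}$. This law depends only on $(R,Q)$, is symmetric, and has variance $\lesssim Q$.

## III. MAIN RESULTS

### III-A. Theoretical results

In this subsection $L=1$. Proposition 1 supplies the lower bounds. Theorems 1 and 2 then give the optimal errors for known and unknown $\nu$.

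Let $\mu=\sum_k\mu_k$ be a probability measure on $[Nt_-,Nt_+]$, where each piece $\mu_k\ne0$ is carried by an interval of length $1/2$. Let $h>0$ be at most a sufficiently small constant. Call $m_k$ the largest $\mu_k$-mass of a closed interval of length $h$, and set

$$\psi_k=m_k\log\frac{e|\mu_k|}{m_k},\qquad\text{so that}\qquad h|\mu_k|\le\psi_k\le m_k\log\frac eh.\tag{4}$$

Let $\pi(\sigma)=2(h-\sigma)/h^2$ on $[0,h]$.

***Proposition 1 (Information bounds):***

1. *Fixed law.* If $P_\theta$ is the law of the $n$ snapshots when $N\tau_i\sim\mu$, then

$$\mathrm{TV}(P_\theta,P_{\theta+\varepsilon/N})\lesssim(h+|\varepsilon|)\Big(\frac nh\sum_k\psi_k\Big)^{1/2}.$$

2. *Random law.* Translate each $\mu_k$ by an independent, unobserved $\sigma_k\sim\pi$, drawn once for all snapshots. The resulting law $\bar P_\theta$ of the data satisfies

$$\mathrm{TV}(\bar P_\theta,\bar P_{\theta+\varepsilon/N})\lesssim|\varepsilon|\Big(\frac nh\sum_k\psi_ke^{Cnh\psi_k}\Big)^{1/2}.$$

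*Proof:* We repeatedly use that $(x,z)\mapsto x^2/z$ is convex and subadditive. The quantile transform also gives

$$\int\min\Big(1,\frac{m_k}{\mu_k([\rho,\infty))}\Big)\mu_k(d\rho)\le\int_0^{|\mu_k|}\min(1,m_k/v)\,dv=\psi_k.\tag{5}$$

*Step 1: moving a piece to the right.* Let $\mu_k^\sigma$ be the translate of $\mu_k$ by $\sigma\in[0,h]$. We claim that

$$\iint\frac{(f_{\mu_k}-f_{\mu_k^\sigma})^2}{f_{\mu_k^\sigma}}\,dr\,dq\lesssim h\psi_k.\tag{6}$$

Write $f_{\mu_k^\sigma}=f_1+f_2$ according to whether the untranslated point satisfies $\rho>r$ or $r-\sigma<\rho\le r$. By (2), $|f_{\mu_k}-f_1|\le(e^{Ch(1+q)}-1)f_1$. Since $Q$ has exponential tails and $h$ is small, this difference contributes $\lesssim h^2|\mu_k|\le h\psi_k$.

Next, $f_2\lesssim e^{Chq}g(q,0)\,\mu_k((r-\sigma,r])$. Where $f_2>0$, the short support of $\mu_k$ and (2) give $f_{\mu_k^\sigma}\gtrsim g(q,0)\,\mu_k((r-\sigma,\infty))$. After integration in $q$, the contribution of $f_2$ is at most a constant times

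$$\int\frac{\mu_k((r,r+\sigma])^2}{\mu_k((r,\infty))}\,dr=\int\mu_k(d\rho)\int_{\rho-\sigma}^\rho\frac{\mu_k((r,r+\sigma])}{\mu_k((r,\infty))}\,dr\le h\psi_k,$$

by (5). This proves (6).

*Step 2: Fisher information of a smoothed law.* For a bounded probability density $\xi$ on $[0,h]$, put $\bar\xi(\sigma)=\int_\sigma^h\xi$ and $J(\xi)=\int\xi^2/\bar\xi$. The functional $J$ is convex, and $J(\pi)=4/h$. Let $\tilde\mu=\sum_k\mu_k*\xi_k$, with density $\tilde\mu'$. We claim that the Fisher information for $x$ in one snapshot satisfies

$$I(\tilde\mu)\lesssim1+\sum_k\psi_kJ(\xi_k).\tag{7}$$

Differentiating $\varphi_{\tilde\mu}(R,Q)$ shows that the score is $-\Delta(S_1+S_2)$, where

$$S_1=\frac{N-1}R\,\frac{g(Q,0)\,\tilde\mu'(R)}{f_{\tilde\mu}(R,Q)},\qquad S_2=\mathbb E\big[(\partial_q+\partial_u)\log g(Q,U)\mid R,Q\big].$$

By (2) and (3),

$$I(\tilde\mu)\lesssim1+\int\frac{\tilde\mu'(r)^2}{\tilde\mu((r,r+1])}\,dr.$$

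By subadditivity it suffices to bound this integral for a single piece $\mu_k*\xi$. Where the numerator is nonzero, the denominator equals $A(r)+\mu_k((r,\infty))$, with $A(r)=\int_{[r-h,r]}\bar\xi(r-\rho)\mu_k(d\rho)$. By Cauchy–Schwarz, the numerator is at most

$$A(r)\int_{[r-h,r]}(\xi^2/\bar\xi)(r-\rho)\,\mu_k(d\rho).$$

For every $\rho\in[r-h,r]$,

$$\frac{A(r)}{A(r)+\mu_k((r,\infty))}\le\frac{\mu_k([r-h,r])}{\mu_k([r-h,\infty))}\le\min\Big(1,\frac{m_k}{\mu_k([\rho,\infty))}\Big).$$

Integrating in $r$ and using (5) proves (7).

*Step 3: item 1.* By (6), subadditivity and convexity, $\chi^2(f_\mu\|f_{\mu*\pi})\lesssim h\sum_k\psi_k$. By Pinsker's inequality, replacing $\mu$ with $\mu*\pi$ changes the law of the sample by $\lesssim(nh\sum_k\psi_k)^{1/2}$ in TV, at either angle. By (7) and (4), the smoothed sample has Fisher information $\lesssim n\sum_k\psi_k/h$. Along an absolutely continuous path of densities with Fisher information at most $I$, a displacement $\varepsilon$ changes the law by at most $|\varepsilon|\sqrt I$ in TV. Item 1 follows.

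*Step 4: item 2.* The density of $\bar P_\theta$ is proportional to $\mathbb E_\sigma\prod_i\varphi_{\mu^\sigma}(R_i,Q_i)$, where $\mu^\sigma=\sum_k\mu_k^{\sigma_k}$. Since $\varphi_{\mu^\sigma}$ and $\pi$ are bounded, this is a locally Lipschitz function of $(R_i,Q_i)_{i\le n}$. It is therefore absolutely continuous in $\theta$. The chain rule holds for almost every angle and sample, by the theorems of Rademacher and Fubini.

As a function of $(R_i,Q_i)$ alone, the density is proportional to $\varphi_{\hat\mu_i}$, where

$$\hat\mu_i=\mathbb E[\mu^\sigma\mid y_j,\ j\ne i]=\sum_k\mu_k*\hat\pi_{ik}$$

and $\hat\pi_{ik}$ is the posterior density of $\sigma_k$. The score is thus a sum of $n$ terms, the $i$-th being the score of $y_i$ under the fixed law $\hat\mu_i$. That term is $\Delta_i$ times a function of $(R_j,Q_j)_{j\le n}$. Given these pairs, the $\Delta_i$ are independent and symmetric by (3), so the cross terms vanish. Given the other snapshots, $y_i$ follows the model with law $\hat\mu_i$. The Fisher information of $\bar P_\theta$ therefore equals $n\,\mathbb EI(\hat\mu_1)$.

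It remains to bound $\mathbb EJ(\hat\pi_{1k})$. By convexity, this quantity can only increase if the posterior is also conditioned on all shifts other than $\sigma_k$. Fix those shifts, and let $F_\sigma$ be the density of $(y_2,\dots,y_n)$ when $\sigma_k=\sigma$. The conditional expectation of $J$ is then

$$\int_0^h\pi(\sigma)^2\int\frac{F_\sigma^2}{\int_\sigma^h\pi(\sigma')F_{\sigma'}\,d\sigma'}\,dy\,d\sigma\le J(\pi)\sup_{\sigma<\sigma'}\int\frac{F_\sigma^2}{F_{\sigma'}}\,dy\le\frac4h(1+Ch\psi_k)^{n-1}.$$

The first inequality is Jensen's. The second is (6), which applies because only shifts to the right occur. Together with (7) and (4), this proves item 2. ∎

We turn such bounds into statements on estimators as follows. Suppose that $\delta_n\to0$ and that, for each fixed $j$, the laws at $\theta$ and $\theta+3j\delta_n$ are at TV distance $o(1)$, uniformly in $\theta$. The events $\{|\hat\theta-\theta-3j\delta_n|\le\delta_n\}$, $0\le j<M$, are disjoint. Their probabilities under the respective angles thus sum to at most $1+o(1)$. Averaging over $\theta$ and letting $M\to\infty$ gives

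$$\mathbb P(|\hat\theta-\theta|\le\delta_n)\to0\qquad\text{for }\theta\text{ uniform on }\Theta.\tag{8}$$

Our two estimators refine the periodogram maximizer $\tilde\theta=\arg\max_{\theta'}\sum_iQ_i(\theta')$ within the window

$$W=\{\theta':N|\theta'-\tilde\theta|\le n^{-1/2}\log n\}.$$

***Lemma 1 (Localization):*** With probability tending to one, uniformly over $\mathcal P$ and $\Theta$, we have $\theta\in W$ and, for all $i$ and $|\varepsilon|\le1$,

$$\big|\|y_i\|^2-N\tau_i\big|\le Q_i+U_i\lesssim\log n,\qquad|R_i(\theta+\varepsilon/N)-R_i-\varepsilon\Delta_i|\lesssim\varepsilon^2\log n.\tag{9}$$

*Proof:* The variables $v^*y_i$ with $\|v\|\le1$ are uniformly sub-Gaussian. So are the suprema over $|x|\le1$ of $|b^{(j)}(x)^*y_i|$ for $j\le3$, as one sees by integrating their derivatives. A union bound and Taylor's formula give (9).

The average $n^{-1}\sum_iQ_i(\theta')$ has mean $1+p|a(\theta')^*a(\theta)|^2$. Bernstein's inequality on a grid of mesh $n^{-3}$ shows that it is uniformly within $o_P(1)$ of this mean. Hence $N(\tilde\theta-\theta)\to0$ in probability. At $x=0$, the first derivative of the average is $O_P(n^{-1/2})$ by (3), and its second derivative tends to $-p/6$. Its third derivative is $O_P(1)$ on $|x|\le1$. Therefore $N(\tilde\theta-\theta)=O_P(n^{-1/2})$. ∎

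Put $\ell=\log^5n$. Cut the support of $\mu$, the law of $N\tau_i$, at every gap longer than $2\ell$, and call the parts *bands*. Let $K$ be their number and $\rho_1,\dots,\rho_K$ their right endpoints.

For $\nu\in\mathcal D_K$, the bands are the atoms. In this case we set $d=0$ and $\beta=1/K$.

For $\nu\in\mathcal R_d$, we set $\beta=N^{-d}$. A band of diameter $D\ge\ell$ has mass $\gtrsim(D/\ell)(\ell/N)^d$ and $\lesssim(D/N)^d$. Since $d<1$, this forces $D\lesssim\ell$. Every band therefore has mass $\asymp(\ell/N)^d$, and $K\asymp(N/\ell)^d$.

In both cases the bands have diameter $\lesssim\ell$, $K\lesssim n/\ell$, and

$$\mu([\rho_k-u,\rho_k])\asymp\beta u^d\qquad(0<u\le1).\tag{10}$$

Given $\rho$, the density of $U$ is $\asymp1$ on $[0,1]$. For such $U$, each of the events $\{\Delta\ge2\}$ and $\{\Delta\le-2\}$ has conditional probability $\gtrsim1$, by (3). Thus, for every interval $I\subset[\rho_k-1,\rho_k-u]$ and either sign,

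$$\mathbb P(N\tau_i\in\text{band }k,\ R_i\in I,\ \pm\Delta_i\ge2)\gtrsim\beta u^d|I|.\tag{11}$$

The informed estimator assigns snapshot $i$ to the band $k(i)$ nearest to $\|y_i\|^2$. It returns any $\hat\theta_{\rm inf}\in W$ such that

$$R_i(\hat\theta_{\rm inf})\le\rho_{k(i)}\qquad\text{for all }i,$$

and returns $\tilde\theta$ if there is none. Define

$$\alpha_{\rm inf}=\frac32+\frac{1-d}{2+2d},\qquad\alpha_{\rm bl}=\frac32+\frac{(1-d)^2}{2+2d}.$$

***Theorem 1 (Known $\nu$):*** Let $L=1$.

1. Uniformly over $\mathcal D_K$ and $\Theta$, $\hat\theta_{\rm inf}-\theta=O_P(n^{-2})$. For any sequence of laws in $\mathcal D_K$, the rate $n^{-2}$ cannot be beaten by informed estimators.
2. Uniformly over $\mathcal R_d$ and $\Theta$, $\hat\theta_{\rm inf}-\theta=O_P(n^{-\alpha_{\rm inf}}\log^3n)$. For every $\nu\in\mathcal R_d$, the rate $n^{-\alpha_{\rm inf}}(\log n)^{-1/(1+d)}$ cannot be beaten by informed estimators.
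3. For every fixed $\nu\in\mathcal P$ with a bounded density, the rate $n^{-3/2}(\log n)^{-1/2}$ cannot be beaten by informed estimators.

*Proof:* On the event of Lemma 1, all snapshots are correctly assigned and the true angle is feasible. Let $\varepsilon_n=M_n(nK\beta)^{-1/(1+d)}$, with $M_n\to\infty$ arbitrarily slowly. Apply (11) with $u=\varepsilon_n/2$ and $I=[\rho_k-\varepsilon_n,\rho_k-u]$, and sum over $k$. For either sign, each snapshot satisfies

$$R_i\ge\rho_{k(i)}-\varepsilon_n,\qquad\pm\Delta_i\ge2\tag{12}$$

with probability $\gtrsim M_n^{1+d}/n$, where $k(i)$ now denotes its true band. With probability tending to one, such a snapshot exists for each sign. If $\theta+\varepsilon/N\in W$ and $\pm\varepsilon\ge\varepsilon_n$, then (9) gives

$$R_i(\theta+\varepsilon/N)\ge\rho_{k(i)}-\varepsilon_n+2|\varepsilon|-o(|\varepsilon|)>\rho_{k(i)}.$$

Hence $N(\hat\theta_{\rm inf}-\theta)=O_P((nK\beta)^{-1/(1+d)})$. Since $K\beta=1$ on $\mathcal D_K$, $K\beta\asymp\ell^{-d}$ on $\mathcal R_d$, and $\alpha_{\rm inf}=1+1/(1+d)$, the upper bounds follow.

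For the lower bounds, use item 1 of Proposition 1 with $h=|\varepsilon|$. On $\mathcal D_K$, take the atoms as pieces. Then $\sum_k\psi_k=1$ and $\mathrm{TV}^2\lesssim n|\varepsilon|$. On $\mathcal R_d$, cut $\mu$ into consecutive intervals of length $1/2$. There are $\lesssim N^d$ nonzero pieces, and $m_k\lesssim(h/N)^d$. By (4),

$$\mathrm{TV}^2\lesssim n|\varepsilon|^{1+d}\log(e/|\varepsilon|).$$

For a bounded density, the same estimates hold with $d=1$. We conclude by (8). ∎

The blind estimator sorts the energies $\|y_i\|^2$ and cuts them into groups $G$ at every gap longer than $\ell$. It returns

$$\hat\theta_{\rm bl}\in\arg\min_{\theta'\in W}F(\theta'),\qquad F(\theta')=\sum_G\max_{i\in G}R_i(\theta').$$

It uses none of $\nu$, $p$, $K$, $d$ or $\Lambda$. The next theorem is our main result.

***Theorem 2 (Unknown $\nu$):*** Let $L=1$.

1. Uniformly over $\mathcal D_K$ and $\Theta$, $\hat\theta_{\rm bl}-\theta=O_P(\sqrt K\,n^{-2})$. There are priors on $\mathcal D_K$ under which the rate $\sqrt K\,n^{-2}$ cannot be beaten by blind estimators.
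2. Uniformly over $\mathcal R_d$ and $\Theta$, $\hat\theta_{\rm bl}-\theta=O_P(n^{-\alpha_{\rm bl}}\log^3n)$. There is a prior $\Pi$ on $\mathcal R_d$, independent of $n$, under which the rate $n^{-\alpha_{\rm bl}}(\log n)^{-1/(1+d)}$ cannot be beaten by blind estimators.
3. Take any sequence of blind estimators. For $\Pi$-almost every fixed $\nu$ and almost every fixed $\theta$, its error is not $O_P(n^{-\alpha})$ for any $\alpha>\alpha_{\rm bl}$.

*Proof: Upper bounds.* On the event of Lemma 1, every group lies within one band and there are $\lesssim K$ groups. For $\mathcal D_K$, the groups are exactly the nonempty bands.

Let $i_G$ maximize $R_i$ over $G$, and set $S=\sum_G\Delta_{i_G}$. The groups and the indices $i_G$ are functions of the pairs $(R_i,Q_i)$. Given these pairs, $S$ is centered with variance $\lesssim\sum_GQ_{i_G}$, by (3). On $\mathcal R_d$, this sum is $O_P(K\log n)$ by (9). On $\mathcal D_K$, the index $i_G$ is that of the smallest $U_i$ in its band. Since $\mathbb E[Q\mid\rho,U]=p+U$, the sum is then $O_P(K)$. Thus $S=O_P(V)$, with $V=\sqrt{K\log n}$ on $\mathcal R_d$ and $V=\sqrt K$ on $\mathcal D_K$.

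Put $h=(n\beta)^{-1/(1+d)}$, which tends to zero, and $\varepsilon_n=M_nhV/K$, with $M_n\to\infty$ arbitrarily slowly. We show that $N|\hat\theta_{\rm bl}-\theta|<\varepsilon_n$ with probability tending to one, along any sequence of laws and angles. By passing to subsequences, we may assume that $K$ is constant or tends to infinity.

If $K$ is constant, then by (11), with probability tending to one, every band contains a snapshot satisfying (12) for each sign. As in the proof of Theorem 1, $F(\theta+\varepsilon/N)>\sum_k\rho_k\ge F(\theta)$ for all $|\varepsilon|\ge\varepsilon_n$ in the window.

If $K\to\infty$, we may assume that $\varepsilon_n\le h$. Say that a snapshot falls in zone $k$ if it belongs to band $k$ and $R_i\ge\rho_k-3h$. By (10), this has probability $z_k\lesssim\beta h^{1+d}=1/n$. Fix a sign. Let $E_k$ be the event that exactly two snapshots fall in zone $k$ and that they can be labeled $i,j$ so that

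$$R_i\in[\rho_k-2h,\rho_k-h],\qquad R_j\in[R_i-\varepsilon_n,R_i),\qquad\pm\Delta_i\le-2,\qquad\pm\Delta_j\ge2.$$

By (11), a given ordered pair falls in the zone in this way with probability $\gamma_k\gtrsim\varepsilon_n/(n^2h)$. Hence

$$\mathbb P(E_k)=n(n-1)\gamma_k(1-z_k)^{n-2}\gtrsim\varepsilon_n/h,$$

and for $k\ne k'$,

$$\mathbb P(E_k\cap E_{k'})=\frac{n!}{(n-4)!}\gamma_k\gamma_{k'}(1-z_k-z_{k'})^{n-4}\le\Big(1+\frac Cn\Big)\mathbb P(E_k)\mathbb P(E_{k'}).$$

By Chebyshev's inequality, the number $Z$ of events $E_k$ that occur is $\gtrsim M_nV$ with probability tending to one.

On $E_k$, (9) places $i$ and $j$ in the same group $G$, and $i=i_G$. For $\pm\varepsilon\ge\varepsilon_n$, we have $R_j+\varepsilon\Delta_j\ge R_i+\varepsilon\Delta_i+|\varepsilon|$. Bound the maximum from below by using $j$ in these groups and $i_G$ in the others. By (9),

$$F(\theta+\varepsilon/N)-F(\theta)\ge|\varepsilon|\big(Z-|S|-CK|\varepsilon|\log n\big).$$

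In the window, $K|\varepsilon|\log n\lesssim Kn^{-1/2}\log^2n=o(\sqrt K)$, because $K\lesssim n/\log^5n$. The difference is therefore positive, for both signs, with probability tending to one.

We have shown that $N(\hat\theta_{\rm bl}-\theta)=O_P(hV/K)$. This is $\sqrt K/n$ on $\mathcal D_K$. On $\mathcal R_d$ it is at most $n^{1-\alpha_{\rm bl}}\log^3n$, since

$$\alpha_{\rm bl}-1=\frac d2+\frac{1-d}{1+d}.\tag{13}$$

*Lower bound on $\mathcal D_K$.* The case $K=1$ is covered by Theorem 1. For $K\ge2$, place $\lceil K/2\rceil$ atoms at the points $\frac12+\frac k{4K}$ and $\lfloor K/2\rfloor$ atoms at the points $\frac54+\frac k{4K}$, where $k=0,1,\dots$. Take $h=K/n$, and shift each atom by an independent $\sigma_k/N$, with $\sigma_k\sim\pi$. These shifts are $o(1/K)$. Use equal masses within each half, and choose the total masses of the halves so that the mean is one. They lie in $[\frac13,\frac23]$, so the law belongs to $\mathcal D_K$.

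The masses of the halves differ by $O(h/N)$ from their values at $\sigma=0$. Freezing them at those values changes the law of the data by $O(nh/N)=o(1)$ in TV. Item 2 of Proposition 1 now applies, with $\psi_k\asymp1/K$ and $nh\psi_k\lesssim1$. It gives

$$\mathrm{TV}\lesssim|\varepsilon|\,n/\sqrt K+o(1),$$

and (8) completes the proof of item 1.

*Lower bound on $\mathcal R_d$.* Let $\lambda=2^{-1/d}<\frac12$ and

$$\eta_j=\frac{1-2\lambda}4\Big(\frac{\lambda^{j(1-d)}}j\Big)^{1/(1+d)}.$$

To each finite word of signs, attach an independent variable $\omega$ with density $2(1-\omega)$ on $[0,1]$. For an infinite sequence of signs $e$, set

$$t(e)=1+\frac14\sum_{j\ge1}\lambda^j\big(e_j+\eta_j\,\omega_{e_1\dots e_j}\big)\in[\tfrac12,\tfrac32].$$

Given the $\omega$'s, let $\nu$ be the law of $t(e)$ for independent signs. The signs $e_2,e_3,\dots$ are fair, and $\mathbb P(e_1=1)$ is chosen so that $\nu$ has mean one. The two conditional means given $e_1$ are $1+(\pm\lambda+\zeta_\pm)/4$, with $0\le\zeta_\pm\le\lambda/2$. This probability therefore lies in $[\frac14,\frac12]$.

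If $e$ and $e'$ first differ at index $j$, then

$$\tfrac14(1-2\lambda)\lambda^j\le|t(e)-t(e')|\le2\lambda^j.$$

Words of length $j$ have probability $\asymp2^{-j}=\lambda^{jd}$. Hence $\nu\in\mathcal R_d$ for all values of the $\omega$'s. This defines $\Pi$.

Given $n$, let $j$ be the least integer with $N\lambda^j\le\frac12$. Condition on the variables $\omega$ attached to words of length other than $j$. The $2^j\asymp n^d$ words of length $j$ split $\mu$ into pieces of diameter at most $\frac12$. These pieces are independently translated according to $\pi$, with

$$h=\tfrac14N\lambda^j\eta_j\asymp(n^{1-d}\log n)^{-1/(1+d)}.$$

As before, freezing $\mathbb P(e_1=1)$ at its value for zero translations costs $O(nh/N)=o(1)$ in TV. By (4), $\psi_k\lesssim(h/N)^d\log n$, so $nh\psi_k\lesssim1$. Item 2 of Proposition 1 gives

$$\mathrm{TV}\lesssim|\varepsilon|\,n^{d/2}/h+o(1),$$

uniformly in the conditioned variables. With (8) and (13), this proves item 2.

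Finally, apply item 2 with $\delta_n=n^{-\alpha_{\rm bl}}/\log n$. By Fatou's lemma, almost every $(\nu,\theta)$ satisfies

$$\liminf_n\mathbb P_{\nu,\theta}(|\hat\theta-\theta|\le\delta_n)=0.$$

This proves item 3. ∎

Item 3 shows that the gap is not caused by a worst-case law that changes with $n$. For instance, when $d=\frac12$, the informed estimator has error $O_P(n^{-5/3}\log^3n)$ for every law in the class. Yet each blind procedure fails to exceed the exponent $19/12$ on almost every law drawn from $\Pi$.

### III-B. Application to robust G-MUSIC

We now allow $L\ge1$ and compare these limits with the estimators of [1]. Let $\hat u_1,\dots,\hat u_L$ be the leading eigenvectors of Maronna's scatter estimator, with a weight function satisfying the assumptions of [2]. Robust G-MUSIC estimates $\theta_l$ by maximizing

$$M(\theta')=\sum_{k=1}^L\kappa_k|a(\theta')^*\hat u_k|^2$$

over a fixed closed neighborhood of $\theta_l$ that contains no other source [2, Corollary 1]. The weights $\kappa_k$ are given by [1, (5)] for known $\nu$, and by their empirical counterparts [2, Theorem 3] otherwise.

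We use the following consequence of [2, Theorems 2 and 3]. Suppose that $\nu\in\mathcal P$ is fixed and that $p_1>\dots>p_L>p_-$, where $p_-$ is the detectability threshold defined there. Then both choices of $\kappa_k$ converge almost surely to the same constant $\bar\kappa_k$, and

$$\bar\kappa_k|a(\theta_l)^*\hat u_k|^2\to\mathbf 1_{\{k=l\}}\qquad\text{almost surely}.\tag{14}$$

Moreover $\bar\kappa_k>1$, because the factors $1+\delta\,tv(t\gamma)$ in [1, (5)] lie in $(0,1)$. The next argument adapts the use of unitary invariance in [5].

***Proposition 2 (Error of robust G-MUSIC):*** Under these assumptions, with distinct fixed angles, both versions satisfy

$$N^{3/2}(\hat\theta_l-\theta_l)\Rightarrow\mathcal N\big(0,6(\bar\kappa_l-1)\big),$$

and they differ by $o_P(N^{-3/2})$.

*Proof:* Let $P$ be the projector on the span of the steering vectors, and choose the phases so that $a(\theta_k)^*\hat u_k\ge0$. The law of the data is invariant under the unitary maps that fix this span pointwise, and Maronna's estimator is equivariant. Hence the direction $v_k$ of $(I-P)\hat u_k$ is uniform in the orthogonal complement. By (14),

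$$P\hat u_k-\bar\kappa_k^{-1/2}a(\theta_k)\to0,\qquad\|(I-P)\hat u_k\|^2\to1-1/\bar\kappa_k.$$

A union bound on a grid of mesh $N^{-2}$ gives $\sup_{\theta'}|a(\theta')^*v_k|=o_P(1)$. Thus $M(\theta')=|a(\theta')^*a(\theta_l)|^2+o_P(1)$ uniformly on the search interval, and $N(\hat\theta_l-\theta_l)=o_P(1)$.

Now take $b(x)=a(\theta_l+x/N)$. Summation by parts gives $b^{(j)}(0)^*a(\theta_k)=O(1/N)$ for $k\ne l$ and $j\le2$. In particular, $\|P\dot b(0)\|=O(1/N)$. Also $b^{(j)}(0)^*v_k=O_P(N^{-1/2})$. Therefore, at $x=0$,

$$\sqrt N\dot M=2\sqrt{\bar\kappa_l-1}\,\operatorname{Re}\big(\sqrt N\,\dot b^*v_l\big)+o_P(1),\qquad\ddot M=-\tfrac16+o_P(1).$$

The third derivative of $M$ is uniformly $O_P(1)$. For either choice of weights, it follows that

$$N^{3/2}(\hat\theta_l-\theta_l)=12\sqrt{\bar\kappa_l-1}\,\operatorname{Re}\big(\sqrt N\,\dot b^*v_l\big)+o_P(1).$$

The real part converges in law to $\mathcal N(0,1/24)$. ∎

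To first order, then, robust G-MUSIC gains nothing in angle accuracy from knowing $\nu$. The last result bounds what any other method can gain.

***Theorem 3 (Limit for arbitrary textures):*** Let

$$r_n=\begin{cases}n^{-2},&L=1,\\ n^{-3/2}(\log n)^{-1/2},&L=2,\\ n^{-3/2},&L\ge3.\end{cases}$$

For any sequence of laws in $\mathcal P$, the rate $r_n$ cannot be beaten, even by estimators that are given the other angles and every $\tau_i$. The rate is attained for $L=1$ when $\tau_i\equiv1$. Under the assumptions of Proposition 2, it is attained for $L=2$ when $\tau_i\equiv1$, and for $L\ge3$ by robust G-MUSIC itself.

*Proof:* Condition on $\rho=N\tau$. Let $A$ have columns $\sqrt{p_l}\,a(\theta_l)$, with $\theta_1$ displaced by $x/N$. Set

$$\Sigma=A^*A,\qquad\hat s=\Sigma^{-1}A^*y,\qquad u=\rho-\|y-A\hat s\|^2.$$

The matrices $\Sigma$, $\Sigma^{-1}$ and $\dot A$ are bounded. Integrating out the signal shows that $y$ has density $f_x=u^{L-1}H\,\mathbf 1_{\{u>0\}}$, where, up to a factor independent of $x$ and $y$,

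$$H=\frac{e^{-\|\hat s\|^2}}{\det\Sigma}\,\mathbb E_v\Big[e^{-uv^*\Sigma^{-1}v}\cosh\big(2\sqrt u\operatorname{Re}\hat s^*\Sigma^{-1/2}v\big)\Big]$$

and $v$ is uniform on the unit sphere of $\mathbb C^L$.

Let $B=1+u+\|A^*y\|^2+\|\dot A^*y\|^2$. On $\{u>0\}$ we have $|\dot u|\lesssim B$ and, using $|\tanh z|\le|z|$, also $|\partial_x\log H|\lesssim B^2$. Under $f_x$, the ratio $u/\rho$ is $\mathrm{Beta}(L,N-L)$, so $u$ has density $\lesssim u^{L-1}$. Given $u$, the noise outside the signal subspace has a uniform direction. Hence $\mathbb EB^4\lesssim1$, and $\mathbb E[B^2\mid u]\lesssim1$ for $u\le1$.

For $0<h\le1$, let $\chi(u)$ equal zero for $u\le h$ and one for $u\ge2h$, and be affine in between. Then

$$\|(1-\chi)\sqrt{f_x}\|_2^2\lesssim h^L,\qquad\|\partial_x(\chi\sqrt{f_x})\|_2^2\lesssim1+\int_h^1u^{L-3}\,du.$$

Take $h=|\varepsilon|$. The squared Hellinger distance between $f_0$ and $f_\varepsilon$ is then $\lesssim|\varepsilon|$ for $L=1$, $\lesssim\varepsilon^2\log(e/|\varepsilon|)$ for $L=2$, and $\lesssim\varepsilon^2$ for $L\ge3$. Summing over the snapshots and applying (8) gives the lower bounds.

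Attainment follows from Theorem 1 for $L=1$ and from Proposition 2 for $L\ge3$. For $L=2$ and $\tau_i\equiv1$, displace both angles by $x/N$, with $x\in\mathbb R^2$. Take $h=n^{-1/8}$ and minimize

$$\Phi(x)=-\sum_i\log(u_i(x)+h)$$

over the ball of radius $n^{-1/2}\log n$ around the robust G-MUSIC estimate. With probability tending to one, this ball contains $0$, and the first three derivatives of every $u_i$ are $O(\log n)$ on it, as in Lemma 1. In particular, $u_i(x)+h\ge h/2$ there.

At $x=0$, the gradient of $u_i$ has entries $2\operatorname{Re}(\bar{\hat s}_l\,\dot A_l^*(I-P)y_i)$, where $\dot A_l$ is the derivative of the $l$-th column. Given $u_i$, this gradient is symmetric. For $u_i\le1$, its conditional covariance is bounded above and below by positive multiples of $I_2$. Indeed, the Gram matrix of the vectors $(I-P)\dot A_l$ tends to $\operatorname{diag}(p_l)/12$, and $\mathbb E[|\hat s_l|^2\mid u_i]\asymp1$. The density of $u_i$ is $\asymp u$ on $[0,1]$, so $\mathbb E(u_i+h)^{-2}\asymp\log n$. It follows that $\nabla\Phi(0)=O_P(\sqrt{n\log n})$. In

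$$\nabla^2\Phi(0)=\sum_i\frac{\nabla u_i\nabla u_i^{\mathsf T}}{(u_i+h)^2}-\sum_i\frac{\nabla^2u_i}{u_i+h},$$

the first sum has mean $\succeq C^{-1}n\log n\,I_2$ and fluctuations $O_P(\sqrt n/h^2)=o_P(n)$. The second sum is $O_P(n)$. Across the ball, the Hessian changes by $O(\sqrt n\,h^{-3}\log^4n)=o(n)$. Thus $\Phi$ is strongly convex with modulus $\gtrsim n\log n$, with probability tending to one. Its minimizer is therefore $O_P((n\log n)^{-1/2})$. ∎

For one source, the periodogram is blind and has error $O_P(n^{-3/2})$ throughout $\mathcal P$. By Theorem 3, knowing $\nu$ can therefore be worth at most a factor of order $\sqrt n$. Theorems 1 and 2 with $K=\lfloor n/\log^6n\rfloor$ show that it can be worth $\sqrt n/\log^3n$.

## IV. REFERENCES

[1] R. Couillet and A. Kammoun, "Robust G-MUSIC," in *Proceedings of the European Signal Processing Conference (EUSIPCO)*, 2014.

[2] R. Couillet, "Robust spiked random matrices and a robust G-MUSIC estimator," *Journal of Multivariate Analysis*, vol. 140, pp. 139–161, 2015. Statement numbers refer to arXiv:1404.7685.

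[3] R. Schmidt, "Multiple emitter location and signal parameter estimation," *IEEE Transactions on Antennas and Propagation*, vol. 34, no. 3, pp. 276–280, 1986.

[4] X. Mestre, "Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates," *IEEE Transactions on Information Theory*, vol. 54, no. 11, pp. 5113–5129, 2008.

[5] W. Hachem, P. Loubaton, X. Mestre, J. Najim, and P. Vallet, "A subspace estimator for fixed rank perturbations of large random matrices," *Journal of Multivariate Analysis*, vol. 114, pp. 427–447, 2013.

[6] S. Fortunati, F. Gini, and M. S. Greco, "Semiparametric stochastic CRB for DOA estimation in elliptical data model," arXiv:1903.00403, 2019.

[7] J.-P. Delmas, H. Abeida, and S. Fortunati, "On the parametric and semiparametric Fisher information matrix for non-zero mean stationary spherical invariant random processes," arXiv:2609.20469, 2026.

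[8] Y. I. Abramovich, O. Besson, and B. A. Johnson, "Bounds for maximum likelihood regular and non-regular DoA estimation in K-distributed noise," *IEEE Transactions on Signal Processing*, vol. 63, no. 21, pp. 5746–5757, 2015.

[9] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[10] R. L. Smith, "Nonregular regression," *Biometrika*, vol. 81, no. 1, pp. 173–183, 1994.

[11] S. Compton and G. Valiant, "Attainability of two-point testing rates for finite-sample location estimation," arXiv preprint, 2025.

[12] P. J. Bickel, "On adaptive estimation," *The Annals of Statistics*, vol. 10, no. 3, pp. 647–671, 1982.

[13] Y. Ritov and P. J. Bickel, "Achieving information bounds in non and semiparametric models," *The Annals of Statistics*, vol. 18, no. 2, pp. 925–938, 1990.
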